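# Communication in Multiply Sectioned Bayesian Networks: Methods and Nearly Matching Algebraic Lower Bounds

Claude

*Autonomous unpublished manuscript*

***Abstract*— Exact inference in a multiply sectioned Bayesian network (MSBN) with linked junction forests, lazy or not, can transmit exponentially many numbers in the size $m$ of an agent interface, even when the network is a tree. We determine how many numbers are needed in the worst case, up to factors polynomial in the treewidth $w$ and the largest variable cardinality $d$. One message in each direction, of about $m\,d^{2w}$ numbers, gives exact and autonomous inference. Repeated exchanges give exact posteriors with about $m\,d^{w}$ numbers. Both methods meet their bounds on all interfaces at once. They need the global graph structure at compile time, and their messages mention private variables under anonymous labels. For protocols that compute their numbers algebraically, we prove that both bounds are optimal up to such factors, already for two agents. Such protocols pay the larger cost even without autonomy if they use fewer than $m/(2w+2)$ rounds, whereas $O(w^2m)$ rounds suffice for two agents to avoid it.**

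## I. Introduction

An MSBN [16], [18] divides a Bayesian network (BN) among cooperating agents organized in a tree. Each agent holds the tables and observations of one subdomain. Inference is called *autonomous* when, after a communication, each agent can enter further local observations and answer queries exactly without contacting the others.

Xiang, Jensen and Chen [17] brought lazy propagation [12] to this setting. Their Theorems 2 and 3 establish two exact and autonomous methods, based on double-linked junction forests (DLJFs) and on linked junction forests (LJFs). With $n$ agents, binary variables and at most $c$ clusters per runtime structure, both take time $O(n\,c\,2^q)$, where $q$ is the size of the largest cluster. Their messages are potentials over shared variables. A message can therefore be a table over an entire interface, however sparse the network is.

We ask how much communication exact inference really requires. Let $d\ge2$ bound the cardinalities of variables. Suppose that the moral graph has a junction tree (JT) with clusters of size at most $K$. The least such $K$ is $w+1$, where $w$ is the treewidth. For an interface of $m$ variables we prove the following.

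1) Exact posteriors can be computed by sending $O(K^2m\,d^{K})$ numbers across the interface, with the arithmetic cost of centralized JT propagation. For two agents this takes $O(K^2m)$ rounds (Theorem 2).
2) Exact and autonomous inference is possible with one message of $O(K^2m\,d^{2K})$ numbers in each direction (Theorems 3 and 4).
3) For $K\ge9$ and $m$ a multiple of $2(K-3)$, there is a two-agent structure on which every exact algebraic protocol sends $\Omega(m\,d^{K-3}/K)$ numbers. It sends $\Omega(m\,d^{2K-6}/K)$ numbers if it is autonomous, and also if it uses fewer than $m/(2K)$ rounds (Theorem 5 and Corollary 1).

Thus autonomy squares the exponential part of the worst-case cost. So does a limit on rounds, until their number is comparable with the size of the interface.

The upper bounds hold on all interfaces simultaneously and do not depend on the sizes of subdomains or the number of agents. They count numbers sent at run time. Unlike [17], we give the anonymized graph structure to a coordinator at compile time, and our messages may range over anonymized private variables. The algebraic protocols of the lower bounds include all programs built from arithmetic operations and comparisons.

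Later work on MSBNs by Jin and Wu [8] reduces local computation within LJFs, but keeps messages over linkages. Recent work on modular inference either chooses its own decomposition [7] or assumes that modules have small interfaces [14]. We know of no earlier matching bounds for a given sectioning.

Several of our tools have known sources. Cutting a tree decomposition at terminals and branch points is standard for mimicking networks [5] and protrusions [2]. Theorem 1 is a variant of the Dealternation Lemma of Bojańczyk and Pilipczuk [4], whose exchange argument is related to the typical sequences of [3]. Their lemma is stated in terms of the width of a guiding decomposition, which here would be the size of the largest subdomain. We need a bound for each interface, linear in its own size, and give a full proof.

Counting real numbers as communication goes back to Abelson [1]. Our bound on rounds follows the pattern of pointer chasing [13], with a step resembling the density restoration of [6]. Proposition 6 is an algebraic counterpart of an entropy inequality used by Langberg et al. [11] for matrix chains.

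Standard BN terminology is used without definition and can be found in [16]. Sections II and III review MSBNs and the cost of existing methods. Section IV constructs our runtime structure, on which Sections V and VI base the two methods. Section VII proves the lower bounds. Section VIII compares the methods and Section IX concludes.

## II. Overview of Multiply Sectioned Bayesian Networks

We use only the following features of an MSBN.

*Definition 1:* An MSBN consists of a BN and at least two agents $A_i$, whose *subdomains* $N_i$ cover its variables. The agents form a tree, the *hypertree*, such that $N_i\cap N_j$ is contained in every subdomain on the path between $A_i$ and $A_j$. An edge between $A_i$ and $A_j$ is a *hyperlink*, and the nonempty set $N_i\cap N_j$ is its *d-sepset*, or interface. Each conditional probability table is owned by one agent whose subdomain contains the corresponding family.

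For each $x\in N_i$, agent $A_i$ also owns an *observation potential* over $\{x\}$. It is the indicator of the observed value, or is constant if $A_i$ has not observed $x$. Let $M$ be the total number of potentials of both kinds, so $M\le2\sum_i|N_i|$. Observations are assumed to have positive probability. The product of all $M$ potentials is then proportional to the posterior.

We write $m_i$ for the sum of the sizes of the d-sepsets of $A_i$. By Definition 1, a variable that occurs in potentials owned on both sides of a hyperlink belongs to its d-sepset.

## III. Overview of Junction Tree and Junction Forest Inference

We rely on Shafer–Shenoy propagation [15]. Let potentials be assigned to the clusters of a JT. One inward and one outward pass send over each edge, in each direction, the marginal onto the separator of the product of all potentials behind that edge. The potentials and incoming messages of each cluster then multiply to the marginal of the whole product onto that cluster. A cluster with $k$ variables and a bounded number of neighbors and potentials costs $O(d^k)$ operations.

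The methods of [17] apply this principle to the hypertree. An agent eliminates all variables outside a d-sepset and sends the result as a set of potentials. The inward eliminations, followed by those at the root, triangulate the whole moral graph, so $q\ge w+1$. Proposition 1 shows that messages of this form can be very large.

*Proposition 1:* For each $m\ge1$ there is a binary two-agent MSBN with $K=2$ and $|I|=m$ such that any set of potentials over subsets of the d-sepset $I$, whose product is proportional to the sender's marginal on $I$, contains a potential over all of $I$.

*Proof:* The sender has a private uniform variable $u$ whose children are the variables of $I$. The children are independent and uniform when $u=0$, and all equal 1 when $u=1$. Their marginal $\mu$ is positive, and is constant except at the all-ones configuration. Hence $\prod_x\mu(x)^{(-1)^{x_1+\dots+x_m}}\ne1$. For a nonvanishing potential that omits some variable, this alternating product equals 1. The same then holds for any product of such potentials. □

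## IV. Aligned Layouts

### A. Layouts

*Definition 2:* A *layout* is a tree of maximum degree 3 with the $M$ potentials placed at distinct leaves. The *cluster* of a node $t$ consists of the variables $x$ for which $t$ lies in the smallest subtree containing all potentials that mention $x$. The *width* of the layout is the size of its largest cluster.

These clusters form a JT, and the separator of an edge consists of the variables that occur on both of its sides. Any other JT on the same tree, in which each leaf contains the variables of its potential, has clusters at least as large.

A JT of the moral graph with clusters of size at most $K$ yields a layout of width at most $K$. Replace each cluster by a path of copies, one for each incident edge and each assigned potential, and attach the potentials as leaves.

To *prune* a layout is to delete empty leaves and suppress nodes of degree 2, as long as possible. This leaves the remaining clusters unchanged. A pruned layout has fewer than $2M$ nodes, each of degree 1 or 3.

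We will assign every node to an agent, with each leaf going to the owner of its potential. An edge of the layout *crosses* a hyperlink if its ends are assigned to agents on opposite sides of that hyperlink. Our aim is to have few crossings without increasing the width.

As an illustration, let two agents share $a$ and $b$. The first owns a chain $a\to y_1\to\dots\to y_\ell\to b$. The second owns a chain $a\to z_1\to\dots\to z_\ell$ and a common child of $z_\ell$ and $b$. A layout of width 3 may advance the chains in lockstep, and then the number of crossings grows with $\ell$. Traversing the first chain completely before the second gives the same width and a constant number of crossings.

In general one side cannot simply be postponed. It may have to wait at a narrow place while the other side passes a wide one. We show that few such waits are needed.

### B. Aligning One Hyperlink

Root the hypertree at any agent, and process the other agents with children before parents. A *block* is a connected set of layout nodes that is joined to the remaining nodes by at most two edges. We maintain a pruned layout of width at most $K$ with the following invariant.

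> Each processed agent has pairwise disjoint blocks, each holding at least one potential. Together they hold exactly the potentials owned by that agent and its descendants. Every block of a child lies within a block of its parent, once the parent is processed. Blocks of two agents are disjoint if neither agent is a descendant of the other.

Let $A_i$ be the next agent, $A_j$ its parent, $I$ their d-sepset, and $m=|I|$. A potential is *lower* if its owner is $A_i$ or a descendant of $A_i$, and *upper* otherwise. The maximal blocks constructed so far are called *old*. Each old block holds only lower or only upper potentials, and holds none owned by $A_i$ or $A_j$.

*Algorithm 1—AlignHyperlink:*

(1) Take as *terminals* the leaves of the observation potentials of $A_j$ over $I$, and one leaf of $A_i$. Let $R$ be the smallest subtree containing them. Cut $R$ at its nodes of degree 3 into paths, called *segments*.

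(2) For each inner node $t$ of a segment that is not in an old block, let $H$ be the subtree hanging from $t$. Replace $t$ by two consecutive nodes. Attach to one a copy of $H$ holding only the lower potentials of $H$, and to the other a copy holding only the upper ones. Retain each old block of $H$ in the copy that holds its potentials. Each new node together with its copy is a *bead*, lower or upper. Each old block that meets $R$ is also a bead.

(3) Call a bead a *barrier* if the separators of its two end edges have different intersections with $I$. Removing the barriers cuts the beads of each segment into *intervals*. A *run* is a maximal sequence of lower beads, or of upper beads, within an interval.

(4) Repeat the following while possible. Choose an interval with at least three runs, and consecutive runs $S,S'$ in it, such that the separator between them is at least as large as both the separator before $S$ and the separator after $S'$. Exchange $S$ and $S'$, keeping the order and orientation of their beads.

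(5) Let the blocks of $A_i$ be its terminal, the lower barriers and the lower runs. Discard those that hold no potential, and prune.

Proposition 2 shows that the first two steps separate the two sides at no cost in width.

*Proposition 2:* After step (2), the interior of each segment is a sequence of beads, every nonterminal potential is in a bead, and the width is at most $K$.

*Proof:* An old block contains no terminal. Since at most two edges leave it, it contains no node of degree 3 in $R$ either. If it meets $R$, both of its leaving edges lie on one segment, and it contains everything that hangs between them. Otherwise it lies in a hanging subtree. Nothing hangs from a terminal or from a node of degree 3 in $R$. This gives the first two claims.

For the width, consider one replacement. Give both new nodes the cluster of $t$. In the lower copy of $H$, keep from each cluster the variables that occur in lower potentials. Treat the upper copy likewise. A variable kept in both copies belongs to $I$. Its terminal is outside $H$, so it belongs to the cluster of $t$. Hence these sets form a JT, and none is larger than $K$. □

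Proposition 3 justifies the exchanges.

*Proposition 3:* Each segment has at most $2K$ barriers, and an exchange in step (4) does not increase the width.

*Proof:* Draw the segment from left to right. Let $x\in I$ have its terminal on the left. Then $x$ is in the separator between two beads exactly when it occurs to the right of that separator. Its membership therefore changes at most once along the segment, and only if $x$ is in the leftmost separator. The symmetric statement holds for terminals on the right. The two extreme separators have at most $2K$ variables in total, which bounds the number of barriers.

Suppose $x\in I$ occurs within an interval, and again let its terminal be on the left. Then $x$ is in the separator to the left of a bead containing it. As the interval has no barrier, $x$ is in all separators of the interval. Thus every variable of $I$ that occurs in an interval also occurs on both sides of the interval. Exchanges preserve this property.

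Now exchange $S$ and $S'$. Let $Z,Z',Z''$ be the separators before, between and after them, prior to the exchange. Clusters outside $S$ and $S'$ do not change.

Consider a variable $x$ that occurs in $S$. If it also occurs in $S'$, it belongs to $I$, and so occurs on both sides of the interval. In either case, the exchange does not affect whether $x$ occurs to the left of $S$, or whether it occurs to the right of $S$. Its membership in the clusters of $S$ is therefore unchanged.

A variable that does not occur in $S$ belongs to a cluster of $S$ exactly when it occurs on both sides of $S$ and the node lies on the segment. The number of such passing variables equals the size of the right separator of $S$, minus the number of variables of $S$ that occur to the right of $S$. The second term is unchanged, and the right separator changes from $Z'$ to $Z''$. Since $|Z''|\le|Z'|$, no cluster of $S$ grows. The same argument applies to $S'$, whose left separator changes from $Z'$ to $Z$. □

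Proposition 4 bounds the number of blocks that remain.

*Proposition 4:* AlignHyperlink terminates, maintains the invariant, and gives $A_i$ at most $16K^2m$ blocks.

*Proof:* An exchange in an interval with at least three runs merges at least two runs, so step (4) terminates.

Suppose an interval ends with $\rho\ge3$ runs. Let $z_0,\dots,z_\rho\in\{0,\dots,K\}$ be the sizes of the separators that delimit them. No index $s$ satisfies $z_{s-1}\le z_s\ge z_{s+1}$. So the sequence decreases strictly until its first nondecreasing step, and increases strictly after that step. Hence $\rho\le2K+1$, and every interval has at most $K+1$ lower runs.

A segment has at most $2K+1$ intervals. Since $R$ has $m+1$ leaves, there are at most $2m-1$ segments. The number of blocks is therefore at most
$$1+(2m-1)\big(2K+(2K+1)(K+1)\big)\le16K^2m .$$

The new blocks are disjoint and hold exactly the lower potentials. Beads are moved intact, so the old blocks survive. The lower ones lie within new blocks, and the upper ones are disjoint from them. Finally, pruning turns a block that holds a potential into a block with the same potentials, and preserves inclusion and disjointness. □

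### C. Aligning the Hypertree

Theorem 1 provides the runtime structure for both methods.

*Theorem 1:* Let a JT of the moral graph with clusters of size at most $K$ be given. In polynomial time one can construct a pruned layout of width at most $K$, and an assignment of its nodes to agents, with the following properties. Each leaf is assigned to the owner of its potential. Each hyperlink with d-sepset $I$ is crossed by at most $32K^2|I|$ edges.

*Proof:* Run AlignHyperlink for every nonroot agent, children first. Each call starts with fewer than $2M$ nodes, at most doubles their number, and performs at most one exchange per bead. The total time is polynomial.

By the invariant, the agents that have a block containing a given node lie on one path toward the root. Assign the node to the deepest of them, or to the root if there is none. Each leaf goes to its owner. The nodes assigned to $A_i$ and its descendants are exactly those in the blocks of $A_i$. An edge that crosses the hyperlink above $A_i$ must leave one of these blocks, and Proposition 4 gives the bound. □

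We call the result an *aligned layout*. Its construction uses only the owners of the potentials and the variables they mention, and these variables can be identified by anonymous labels. The initial JT may come from any triangulation. One with $K=w+1$ can be found in time $2^{O(w^2)}$ times a polynomial [9].

## V. Interactive Inference

The first method runs ordinary propagation on the aligned layout.

*Algorithm 2—CommunicateBeliefInteractive:*

(1) Each agent performs the Shafer–Shenoy computations of the nodes assigned to it.

(2) A message between nodes of different agents is relayed along the hypertree.

*Theorem 2:* After CommunicateBeliefInteractive, each agent has the exact posterior of every variable in its subdomain and of every family whose table it owns. At most $32K^2|I|\,d^K$ numbers pass in each direction of a hyperlink with d-sepset $I$. The total number of arithmetic operations is $O(M\,d^K)$. With two agents, at most $64K^2|I|$ transmissions are made.

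*Proof:* The layout is a JT that carries all potentials. Propagation therefore gives the posterior, up to normalization, at each leaf. A message traverses a hyperlink exactly when its edge crosses that hyperlink. Each such edge carries one table of at most $d^K$ entries in each direction. There are fewer than $2M$ nodes, each costing $O(d^K)$. □

This method is not autonomous, since a new observation calls for a new communication.

## VI. Two-Pass Autonomous Inference

### A. Message Blocks

For adjacent agents $A_i$ and $A_j$, let $F_{i\to j}$ be the set of nodes assigned to agents on the side of $A_i$. A *fork* of $F_{i\to j}$ is a node of degree 3 in this set, each of whose three branches contains a node outside the set. The components that remain when the forks are removed from $F_{i\to j}$ are its *message blocks*. Forks hold no potentials.

*Proposition 5:* Let $k$ edges cross the hyperlink between $A_i$ and $A_j$. Then $F_{i\to j}$ has at most $k$ forks and at most $2k$ message blocks, and at most two edges leave each message block. If $A_l\ne A_j$ is adjacent to $A_i$, every message block of $F_{l\to i}$ lies within one of $F_{i\to j}$.

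*Proof:* Take a component of $F_{i\to j}$ with $k'\ge1$ leaving edges. Its forks are the nodes of degree 3 in the smallest subtree containing these edges. There are $\max(k'-2,0)$ of them, and removing each adds at most two components. Summing over components gives the two counts.

An edge leaving a message block ends at a fork or outside $F_{i\to j}$. In both cases some node outside $F_{i\to j}$ lies beyond it. If three edges left the block, the node at which the paths between them meet would be a fork inside the block, which is impossible.

Finally, $F_{l\to i}\subset F_{i\to j}$, so a fork of $F_{i\to j}$ that lies in $F_{l\to i}$ is also a fork of $F_{l\to i}$. A message block of $F_{l\to i}$ is thus a connected subset of $F_{i\to j}$ that avoids the forks of $F_{i\to j}$. □

For a message block $S$, let $\partial S$ be the union of the separators of its leaving edges, so $|\partial S|\le2K$. Let $\varphi_S$ be the table over $\partial S$ obtained by multiplying the potentials in $S$ and summing out their variables outside $\partial S$.

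The *inference JT* $T_i$ of $A_i$ is obtained from the layout by contracting each message block $S$ of each incoming set $F_{l\to i}$ to a single node. That node has cluster $\partial S$ and potential $\varphi_S$. By Proposition 5, each outgoing message block of $A_i$ corresponds to a subtree of $T_i$.

### B. Communication

*Algorithm 3—SendBlocks:* When $A_i$ has received tables from every adjacent agent other than $A_j$, it does the following for each message block $S$ of $F_{i\to j}$:

(1) If one edge leaves $S$, propagate within the corresponding subtree of $T_i$ toward that edge.

(2) If two edges leave $S$, then for each configuration of the separator of the first, instantiate that configuration and propagate toward the second.

(3) Send the resulting table over $\partial S$ to $A_j$.

*Algorithm 4—CommunicateBeliefTwoPass:*

(1) Choose any agent as the root.

(2) Perform SendBlocks on each hyperlink toward the root, starting from the leaves.

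(3) Perform SendBlocks on each hyperlink away from the root.

### C. Soundness

Theorem 3 gives the guarantee of Theorems 2 and 3 of [17] for this method.

*Theorem 3:* After CommunicateBeliefTwoPass, the product of the potentials in $T_i$, marginalized onto $N_i$, is proportional to the exact posterior of $N_i$. This remains true if $A_i$ then enters new observations, the posterior being conditioned on these and on all observations made before the communication.

*Proof:* A variable that occurs in a message block $S$ but is not in $\partial S$ occurs in no potential outside $S$. Summing it out therefore commutes with multiplication by all potentials outside $S$.

We show by induction on the order of transmission that SendBlocks produces $\varphi_S$. The subtree of $T_i$ corresponding to $S$ holds the potentials of $A_i$ in $S$. By induction, it also holds $\varphi_{S'}$ for each incoming block $S'\subseteq S$. The variables already summed out in $\varphi_{S'}$ occur nowhere else and are not in $\partial S$. Hence marginalizing the product in this subtree onto $\partial S$ gives $\varphi_S$, and this is what steps (1) and (2) compute.

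In the same way, the product of the potentials in $T_i$ is the product of all $M$ potentials, with the variables internal to incoming blocks summed out. No variable of $N_i$ is internal to such a block, because it occurs in an observation potential of $A_i$. This proves the first claim. Incoming tables do not depend on any potential of $A_i$, which proves the second. □

### D. Complexity Analysis

*Theorem 4:* A message over a d-sepset $I$ has at most $64K^2|I|\,d^{2K}$ entries. Agent $A_i$ computes each outgoing message with $O(|N_i|\,d^{2K}+K^2m_i\,d^{3K})$ operations. Its local inference takes $O(|N_i|\,d^{K}+K^2m_i\,d^{2K})$ operations.

*Proof:* The message size follows from Theorem 1 and Proposition 5.

The nodes assigned to $A_i$ include at most $2|N_i|$ leaves. Every edge leaving this set of nodes crosses a hyperlink of $A_i$, so there are $O(K^2m_i)$ such edges. As inner nodes have degree 3, $A_i$ is assigned $O(|N_i|+K^2m_i)$ nodes. In addition, $T_i$ has $O(K^2m_i)$ incoming forks and contracted blocks.

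A contracted block costs $O(d^{2K})$ per pass, and any other node costs $O(d^K)$. This gives the bound for local inference. The outgoing blocks of one message are disjoint, and each needs at most $d^K$ passes. □

## VII. Lower Bounds

### A. Algebraic Protocols

We consider two agents $A$ and $B$. The structure is known to both, and each has its own table entries as input. A *round* is a maximal sequence of transmissions by one agent. The *cost* is the total number of reals sent. Some restriction is necessary, since an arbitrary function can pack many reals into one.

*Definition 3:* A protocol is *algebraic* if there is a countable field $F_0\subset\mathbb R$ with the following property. On every input, each number that an agent sends or outputs is algebraic over the field generated by $F_0$, its own table entries and the numbers it has received.

Every program using arithmetic operations, roots, comparisons and finitely many real constants is algebraic. This covers the methods of [17] and both of ours.

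For finite tuples $z$ and $Z$ of complex numbers, let $\mathrm{td}(z\mid Z)$ be the transcendence degree of $F_0(Z,z)$ over $F_0(Z)$. We use its standard properties [10]:

- It satisfies the chain rule $\mathrm{td}(z,z'\mid Z)=\mathrm{td}(z\mid Z)+\mathrm{td}(z'\mid Z,z)$.
- It does not increase when $Z$ is enlarged.
- It is at most the length of $z$, and is zero exactly when $z$ is algebraic over $F_0(Z)$.

Call $z$ and $z'$ *independent given* $Z$ if $\mathrm{td}(z\mid Z,z')=\mathrm{td}(z\mid Z)$. By the chain rule, this relation is symmetric.

Proposition 6 shows that partial knowledge of a matrix says little about its value on an independent, largely unknown vector.

*Proposition 6:* Let a $D\times D$ matrix $X$ and a $D$-vector $y$ be independent given $Z$. If $\mathrm{td}(X\mid Z)\ge3D^2/4$ and $\mathrm{td}(y\mid Z)\ge D/2$, then $\mathrm{td}(Xy\mid Z,y)\ge D/2$.

*Proof:* Put $t=\lceil D/2\rceil$ and $\eta=\mathrm{td}(y\mid Z)\ge t$. Let $E=F_0(Z,X)$. We choose images $y_1,\dots,y_t$ of $y$ under embeddings of $E(y)$ into $\mathbb C$ that fix $E$. For $y_i$, map a transcendence basis of $E(y)$ over $E$ to numbers that are algebraically independent over the countable field $E(y_1,\dots,y_{i-1})$, and extend the map to $E(y)$. Then
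$$\mathrm{td}(y_i\mid Z,X,y_1,\dots,y_{i-1})=\eta .$$

A vector in the linear span of $y_1,\dots,y_{i-1}$ has transcendence degree at most $i-1<\eta$ over them. So the $y_i$ are linearly independent. Moreover,
$$\mathrm{td}(y_1,\dots,y_t\mid Z,X)=t\eta\ge\mathrm{td}(y_1,\dots,y_t\mid Z),$$
so $(y_1,\dots,y_t)$ is independent of $X$ given $Z$.

Extend the $y_i$ to a basis by $D-t$ unit vectors. The matrix $X$ is a rational function of this basis and its values on it. The embeddings give $\mathrm{td}(Xy_i\mid Z,y_i)=\mathrm{td}(Xy\mid Z,y)$. Hence
$$\tfrac34D^2\le\mathrm{td}(X\mid Z,y_1,\dots,y_t)\le t\,\mathrm{td}(Xy\mid Z,y)+D(D-t).$$
It follows that $\mathrm{td}(Xy\mid Z,y)\ge D-D^2/(4t)\ge D/2$. □

### B. A Family of MSBNs

Fix $d\ge2$, $h\ge2$ and an even $L\ge2$. A *register* is a tuple of $h$ variables with $d$ values each. Single out one of its states as $\bot$, and let $D=d^h-1$ be the number of other states.

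The network contains registers $\mathbf x_0,\dots,\mathbf x_L$. The first is private to $A$ and is set to a fixed state other than $\bot$. The others form the d-sepset, so $m=Lh$. *Stage* $p$ produces $\mathbf x_p$ from $\mathbf x_{p-1}$. It belongs to $A$ for odd $p$ and to $B$ for even $p$.

Stage $p$ realizes a $D\times D$ matrix $X_p$ with entries in $(0,1/D)$. It does so through a sequence of *updates*, each of which creates a new variable to replace a current one. The stage starts with a private bit $e=0$. For each state $s\ne\bot$, it goes through all states $s'$ in a fixed order with $\bot$ last, and does the following.

1) Create a bit $f$ whose parents are $e$ and the current register. If $e=0$ and the register equals $s$, then $f=1$ with probability $\theta_{s,s'}$. Otherwise $f=0$.
2) Update each register variable in turn. It takes its value in $s'$ if $f=1$, and keeps its value otherwise.
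3) Update $e$ to $e\vee f$, and make no further use of $f$.

The final register is $\mathbf x_p$. Put $\theta_{s,\bot}=1$, and for $s'\ne\bot$ put
$$\theta_{s,s'}=X_p(s',s)\Big/\Big(1-\sum_{s''\text{ before }s'}X_p(s'',s)\Big).$$
Finally, for each $p\ge1$ and each $s\ne\bot$, give $A$ a private child of $\mathbf x_p$ that indicates whether $\mathbf x_p=s$.

Within a stage, at most one bit $f$ equals 1. The choice of $\theta$ gives $P(\mathbf x_p=s'\mid\mathbf x_{p-1}=s)=X_p(s',s)$ for $s,s'\ne\bot$, and $\bot$ is absorbing. The marginals of the indicators of $\mathbf x_p$ therefore form the vector
$$v_p=X_p\cdots X_1v_0,$$
where $v_0$ is a unit vector. The table entries of each agent are rational functions of its own matrices.

At most $h+2$ variables are current at any time. Taking one cluster for each created variable, consisting of that variable and the current ones, gives a JT with $K=h+3$.

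### C. Bounds on Cost and Rounds

*Theorem 5:* Consider an algebraic protocol for this structure. Suppose that on every input with no observations, $A$ outputs the exact marginal of each of its variables, and the cost is at most $\Gamma$.

(a) $\Gamma\ge LD/2$.

(b) If $A$ is autonomous after the protocol, then $\Gamma\ge LD^2/2$.

(c) If the protocol uses at most $r$ rounds, then $\Gamma\ge(L-r-1)D^2/8-LD$.

*Proof:* Choose the entries of $X_1,\dots,X_L$ algebraically independent over $F_0$. In particular, all these matrices are invertible. Let $a$ consist of the odd matrices and $b$ of the even ones. Everything that $A$ outputs has transcendence degree at most $\Gamma$ given $a$.

For even $p$, the vector $v_p=X_pv_{p-1}$ has transcendence degree $D$ given $a$ and the earlier matrices, because $v_{p-1}\ne0$. The chain rule gives (a).

For (b), let $p$ be even. Agent $A$ can enter the observation $\mathbf x_{p-1}=s$, which has positive probability, and read $X_p(s',s)$ from an indicator of $\mathbf x_p$. It can thus output all of $b$, and $\mathrm{td}(b\mid a)=LD^2/2$.

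We prove (c) in three steps. Let $A$ announce $v_L$ in an additional round. Write $\Pi_s$ for the numbers sent in the first $s$ rounds, and $\Pi=\Pi_{r+1}$. Unused rounds are taken to be empty.

*Step 1: Independence of the agents.* Call $z$ *local to $A$ given $Z$* if $\mathrm{td}(z\mid a,Z)=0$, and likewise for $B$ with $b$. Suppose $a$ and $b$ are independent given $Z$. Two facts follow.

First, they remain independent when a tuple $z$ local to one agent is added to $Z$. For $z$ local to $B$, say,
$$\mathrm{td}(a\mid Z)\ge\mathrm{td}(a\mid Z,z)\ge\mathrm{td}(a\mid Z,z,b)=\mathrm{td}(a\mid Z,b)=\mathrm{td}(a\mid Z).$$

Second, a tuple $z$ local to $A$ and a tuple $z'$ local to $B$ are independent given $Z$. Indeed, $\mathrm{td}(z\mid Z)-\mathrm{td}(z\mid Z,z')$ is symmetric in $z$ and $z'$, and does not decrease when either is enlarged. So it is at most its value for $(a,z)$ and $(b,z')$, which is zero.

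*Step 2: Removing matrices about which much is revealed.* We maintain a list $W$ of matrices and a factorization
$$X_L\cdots X_1=Y_g\cdots Y_1$$
into products of consecutive matrices. Each $Y_p$ is local, given $W$, to an agent called its *holder*, and holders alternate. Each member of $W$ is local to one agent given the earlier members. Initially $W$ is empty and $Y_p=X_p$.

For a list $Y$ of $k$ matrices, define its *deficiency* by $\delta(Y\mid Z)=kD^2-\mathrm{td}(Y\mid Z)\ge0$. Let $Z^*=(W,\Pi,v_1,\dots,v_L)$. Initially
$$\delta(Y_1,\dots,Y_g\mid W)=0,\qquad\delta(Y_1,\dots,Y_g\mid Z^*)\le\Gamma+LD .$$

While $g\ge r+2$ and some $Y_p$ has $\delta(Y_p\mid Z^*)>D^2/4$, perform a *merge*. Append $Y_p$ to $W$, and replace $Y_p$ and its one or two neighbors by their product. Given the new $W$, this product is local to the holder of the neighbors. Holders still alternate, and $g$ drops by at most 2.

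Let $Y$ and $Y'$ be the lists before and after a merge. For every $Z$,
$$\delta(Y'\mid Z,Y_p)\le\delta(Y\mid Z)-\delta(Y_p\mid Z).\tag{1}$$
To see this, note that by the chain rule the right side is the deficiency, given $(Z,Y_p)$, of $Y$ with $Y_p$ deleted. If $Y_p$ has one neighbor, that list and $Y'$ determine each other rationally given $Y_p$. If it has two, that list is determined rationally by $Y'$, $Y_p$ and $Y_{p-1}$. It then has one more matrix than $Y'$, and its transcendence degree is larger by at most $D^2$. In both cases (1) follows.

By (1), the deficiency of the list given $W$ stays zero, and each merge lowers its deficiency given $Z^*$ by more than $D^2/4$. If the process ends with $g\le r+1$, it has made at least $(L-r-1)/2$ merges. Then $\Gamma+LD\ge(L-r-1)D^2/8$, which is (c).

*Step 3: The process cannot end otherwise.* Suppose it ends with $g\ge r+2$, so that $\delta(Y_p\mid Z^*)\le D^2/4$ for all $p$. Put $u_p=Y_p\cdots Y_1v_0$. Each $u_p$ is one of $v_1,\dots,v_L$, and $u_g=v_L$. Let
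$$Z_{p,s}=(W,\Pi_s,u_1,\dots,u_{p-1}).$$
Every item of this tuple is local to one agent given the preceding items. By Step 1, $a$ and $b$ are independent given $Z_{p,s}$.

Call $(p,s)$ *uncertain* if $\mathrm{td}(u_p\mid Z_{p,s})\ge D/2$. The pair $(1,0)$ is uncertain, since $\delta(Y_1\mid W)=0$ and $v_0$ is a unit vector. An uncertain pair $(p,s)$ can be advanced in two ways.

(i) If the speaker of round $s+1$ is not the holder of $Y_p$, then $(p,s+1)$ is uncertain. Given $Z_{p,s}$, the message and $u_p$ are local to different agents, and hence independent.

(ii) If $p<g$, then $(p+1,s)$ is uncertain. Given $Z_{p,s}$, the vector $u_p$ and the matrix $Y_{p+1}$ are local to different agents, and hence independent. Since $Z_{p,s}$ is part of $Z^*$, we have $\mathrm{td}(Y_{p+1}\mid Z_{p,s})\ge3D^2/4$. Proposition 6 applies.

Go through the $r+1$ rounds in order. For each, apply (ii) if its speaker holds the current $Y_p$, and then apply (i). This keeps $p\le r+2\le g$. Afterwards apply (ii) until $p=g$. Thus $(g,r+1)$ is uncertain. But $u_g=v_L$ is part of $\Pi_{r+1}$, a contradiction. □

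Corollary 1 restates the bounds in the parameters of Theorems 2 and 4.

*Corollary 1:* Let $d\ge2$ and $K\ge9$, and let $m$ be a positive multiple of $2(K-3)$. There is a two-agent MSBN structure, with treewidth less than $K$, cardinalities at most $d$ and a d-sepset of size $m$, on which every algebraic protocol for exact marginals has worst-case cost

- at least $m\,d^{K-3}/(4K)$;
- at least $m\,d^{2K-6}/(4K)$ if it is autonomous;
- at least $m\,d^{2K-6}/(64K)$ if it uses fewer than $m/(2K)$ rounds.

*Proof:* Take $h=K-3$ and $L=m/h>m/K$. Then $D\ge63$, $D\ge d^h/2$ and $D^2\ge d^{2h}/2$. The first two bounds follow from Theorem 5(a) and (b). For the third, $r<L/2$ and $L$ is even, so $r+1\le L/2$. Theorem 5(c) gives $\Gamma\ge LD^2/16-LD\ge LD^2/32$. □

## VIII. Comparison

Table I collects the results. The bounds in each row differ by a factor $O(K^3d^6)$ at most. The LJF and DLJF methods admit no bound of this kind: by Proposition 1 they can send $2^m$ numbers when $K=d=2$, where both new methods send $O(m)$.

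TABLE I
WORST-CASE COUNT OF NUMBERS SENT OVER A D-SEPSET OF SIZE $m$

| Requirement | Upper bound | Lower bound (algebraic, as in Corollary 1) |
|---|---|---|
| Autonomy, any number of rounds | $O(K^2m\,d^{2K})$ | $\Omega(m\,d^{2K-6}/K)$ |
| Marginals only, two agents, $2\le r<m/(2K)$ rounds | $O(K^2m\,d^{2K})$ | $\Omega(m\,d^{2K-6}/K)$ |
| Marginals only, any number of rounds | $O(K^2m\,d^{K})$ | $\Omega(m\,d^{K-3}/K)$ |

The comparison is analytical and concerns the worst case. We have run no experiments. One can always take $K\le q$, so the exponent of the interactive method never exceeds that of [17]. The two-pass method can send more than the methods of [17] when $q<2K$, and can take longer when $q<3K$. These costs are known after compilation, so the cheaper method can be selected for each MSBN.

## IX. Conclusion

For exact algebraic inference in MSBNs, we have determined the worst-case communication over an interface of size $m$, up to factors polynomial in $w$ and $d$. It is $m\,d^{w}$ when agents may interact freely and need only the current posteriors. It is $m\,d^{2w}$ when they must be autonomous, or when two agents are limited to between two and about $m/(2w)$ rounds. A single aligned layout attains both costs on every hyperlink.

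Our methods disclose more than those of [17]. The coordinator sees the anonymized structure, and messages can reveal more than the marginal on the d-sepset. We leave open whether the same exponents can be attained efficiently without these disclosures, and whether the bound on rounds extends to approximate inference.
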